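# A Universal Threshold and Tail-Dependent Sample Exponents for Balanced Linear Latent Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for linear latent hierarchies do not say whether the deep levels can be reached with finite data, or whether non-Gaussian noise makes them easier to reach. We answer both questions for balanced layered hierarchies. In these models each non-root variable has one parent in the level above, latent siblings may cause one another, family sizes and effects are bounded, and the squared signal changes by a factor $\lambda$ per level. First, for any fixed finite set of noise densities, with no moment or smoothness assumption, the root can be reconstructed at unbounded depth if and only if $\lambda>1$. Second, we find the exact growth rate of the sample complexity in the depth $h$. Let $R=\max(1,\lambda^{-h})$. Suppose the latent noise is non-Gaussian with tail index $\alpha$, its first nonzero cumulant beyond the variance has order $k$, and the measurement noise is no heavier. Assuming strong faithfulness when $\alpha>4$, the minimax sample size is $R^{\min(2,\alpha/2)}e^{o(h)}$ for the skeleton and $R^{\min(k,\alpha/2)}e^{o(h)}$ for the directed graph. Polynomial-time algorithms attain both rates.

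## 1 Introduction

In a latent hierarchy, some hidden variables are seen only through other hidden variables. Tetrad constraints locate latent variables that have measured children [Silva *et al.*, 2006]. Deeper structures can be identified from non-Gaussianity [Xie *et al.*, 2022] or rank constraints [Huang *et al.*, 2022]. Chen *et al.* [2023], whose work is our starting point, allow triangles and any mixture of Gaussian and non-Gaussian noise. They recover the skeleton from covariances and then use non-Gaussianity to orient it. More recently, Dai *et al.* [2026] characterized equivalence for all linear non-Gaussian latent models. These results concern the population distribution and do not quantify the cost of depth.

Finite-sample guarantees are available for latent trees [Choi *et al.*, 2011; Anandkumar *et al.*, 2011; Zhang and Tan, 2021]. The closest work is that of Mossel, Roch and Sly [2013], who treat balanced Gaussian trees with $n$ leaves. They show that $O(\log^2 n)$ samples suffice above the threshold of Kesten and Stigum [1966], and that some power of $n$ is necessary below it. That threshold is not universal among Markov models on trees, since several discrete channels retain information about the root below it [Mossel, 2001; Sly, 2011].

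Allowing arbitrary noise therefore raises two questions. (1) Can some non-Gaussian noise density move the threshold of a linear hierarchy? (2) Which features of the noise determine the number of samples needed for the skeleton and for the directions?

For the balanced layered hierarchies of Section 2, we contribute the following.

- **No noise density moves the threshold** (Theorem 1). This covers the critical case, densities with no points of continuity, and densities with no moments.
- **We determine the sample exponents** for latent noise that has a tail index $\alpha$, with measurement noise no heavier and with strong faithfulness when $\alpha>4$ (Theorem 5). Below the threshold, non-Gaussianity lowers the skeleton exponent exactly when $\alpha<4$. Orienting triangles has a larger exponent than finding them exactly when $\alpha>4$.
- **We learn the whole graph from rare large shocks**, when all latent noise terms share a finite tail index (Theorem 3). The algorithm runs in polynomial time and needs neither a variance nor a mean.

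We borrow three ideas. Level-by-level recalibration of linear estimators is due to Mossel, Roch and Sly. Extremes were used to order observed variables by Gnecco *et al.* [2021]. Comparing Gaussian mixtures through their moments is standard [Wu and Yang, 2020]. The new ingredients are an approximate Gaussian component that depth creates from any noise density, and a nonlinear surrogate that tolerates both heavy tails and estimated weights.

## 2 Problem Statement

### 2.1 Layered Linear Hierarchies

**Definition 1 (Layered hierarchy).** *A layered hierarchy of depth $h$ is a linear structural equation model on a directed acyclic graph $\mathcal G$, with variables $V_x$ and independent noise terms $\varepsilon_x$, such that:*

1. *The variables form levels $0,\dots,h$. Level $0$ is the measured vector $X\in\mathbb R^n$. The other levels are latent, and level $h$ is a single root $o$.*
2. *Each non-root variable has exactly one parent in the next level up, called its head. The variables with head $p$ form the family $\mathrm{Fam}(p)$.*
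3. *Every other edge joins two latent members of one family.*

Each sibling edge forms a triangle with the head, and colliders among siblings are allowed. The connected components of a family are its *clusters*. Every variable counts as its own ancestor, and $\tau_{cx}$ is the total effect of $x$ on $c$. For $c\in\mathrm{Fam}(p)$,

$$V_c=\beta_cV_p+\eta_c,\qquad \beta_c=\tau_{cp},\qquad \eta_c=\sum_{x\in\text{cluster of }c}\tau_{cx}\varepsilon_x. \tag{1}$$

We say that $x$ is *below* $u$ if repeatedly passing to the head leads from $x$ to $u$. Let $\beta_{ux}$ be the product of the $\beta$'s along this chain, with $\beta_{uu}=1$. For latent $u$, the vector $a_u\in\mathbb R^n$ has entry $\beta_{ui}$ at each measured $i$ below $u$ and zero elsewhere. For measured $u$ it is the coordinate vector. Put $s_u=\|a_u\|$. The measurements belonging to $u$ are

$$X_u=a_uV_u+W_u,\qquad W_u=\sum_{c\text{ below }u}a_c\eta_c . \tag{2}$$

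The vectors $W_u$ of one level are independent of each other and of all variables at that level or higher.

**Goal.** *Determine how many independent copies of $X$ are needed to recover $\mathcal G$, or its skeleton, up to the names of the latent variables.*

### 2.2 Conditions

Fix a small $\kappa>0$, a number $\lambda>0$, and a finite set $\mathcal F$ of probability densities on $\mathbb R$, each centered if it has a mean.

**Condition 1 (Balanced hierarchy).**

1. *Each family has at most $1/\kappa$ members and at least three clusters. The root's family has at least four clusters.*
2. *Within $\{p\}\cup\mathrm{Fam}(p)$, all edge coefficients and all total effects of ancestors on descendants have absolute value in $[\kappa,1/\kappa]$. Also $|\beta_c|\le1-\kappa$.*
3. *Every $u$ at level $\ell$ satisfies $\kappa\le s_u/\lambda^{\ell/2}\le1/\kappa$.*
4. *Each noise term is a variable with density in $\mathcal F$, multiplied by a factor in $[\kappa,1/\kappa]$.*

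For example, if every family has $d$ members and $|\beta_c|=\beta$, then $\lambda=d\beta^2$. The cluster counts follow the irreducible condition of Chen *et al.* [2023], but layering and balance make our graphs more special than theirs. Each remaining condition is used only where a theorem names it.

**Condition 2 (Tail index $\alpha\in(0,\infty]$).** *A variable $e$ with density in $\mathcal F$ satisfies $P(|e|>t)\le t^{-\alpha+o(1)}$ as $t\to\infty$, with equality for the densities used by latent variables. The case $\alpha=\infty$ means that all moments are finite.*

**Condition 3 (Strong faithfulness).** *Variances are finite, and the covariances $\sigma_{uv}$ satisfy the following.*

1. *For any four variables of one level, either a single variable d-separates them pairwise, or the range of the products $\sigma_{12}\sigma_{34},\sigma_{13}\sigma_{24},\sigma_{14}\sigma_{23}$ is at least $\kappa$ times their largest absolute value.*
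2. *Among the residuals $\eta_c$ of a family, every partial correlation not forced to vanish by d-separation in the family's graph has absolute value at least $\kappa$.*

An edge $u\to v$ is *covered* if $Pa(v)=Pa(u)\cup\{u\}$.

**Condition 4 (Non-Gaussianity of order $k$).** *Every covered sibling edge has an endpoint whose noise has a nonzero cumulant of some order in $\{3,\dots,k\}$.*

As in Hoyer *et al.* [2008] and Chen *et al.* [2023], this allows the other noise terms to be Gaussian.

Throughout, $R=\max(1,\lambda^{-h})$. Asymptotic statements refer to $h\to\infty$ and are uniform over the models. Constants may depend on all fixed parameters. Since $3^h\le n\le\kappa^{-h}$, a factor $e^{o(h)}$ is a factor $n^{o(1)}$. We write $1\pm\nu$ for a number in $[1-\nu,1+\nu]$.

## 3 Algorithm for Estimating the Hierarchy

The algorithm is given $h$ and the fixed parameters of the class. It works upward from the measurements.

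**Algorithm 1.** Start with $F_u=F_u^*=V_u$ for each measured $u$. For $\ell=0,\dots,h-1$:

1. On fresh samples, find the families, sibling edges and weights of level $\ell$. Use shocks (Section 3.2) or moments (Section 3.3).
2. Introduce a head $p$ for each family and build its surrogates $F_p,F_p^*$ (Section 3.1).

### 3.1 Build Surrogates

Chen *et al.* [2023] represent a latent variable by one measured descendant. We combine all the measurements below it. Put $d_u=a_u/s_u$.

**Definition 2 (Surrogate).** *A surrogate for $u$ with slope $g\ne0$ and distortion $\nu$ is an odd function $F$ of the measurements belonging to $u$ such that $F(x+yd_u)-F(x)=(1\pm\nu)gy$ for all $x$ and $y$.*

By (2), a surrogate satisfies

$$F(X)=F(W_u)+(1\pm\nu)\,g s_uV_u. \tag{3}$$

The numbers $w_c=\beta_cs_c/s_p$, for $c\in\mathrm{Fam}(p)$, form a unit vector with entries bounded away from zero, and $d_p=\sum_cw_cd_c$. Suppose the members of the family have surrogates $F_c$ with slopes $g_c$. A unit vector $\hat w$ is *$\Delta$-accurate* if $\hat w_c=(1\pm\Delta)g_cw_c/g$ for all $c$, where $g$ is one of the square roots of $\sum_cg_c^2w_c^2$. Define

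$$\text{mean rule: }\ \sum_c\hat w_cF_c,\qquad\quad \text{median rule: }\ \operatorname*{median}_{i=1,2,3}\ F_{c_i}/\hat w_{c_i},$$

where $c_1,c_2,c_3$ come from different clusters.

**Proposition 1 (Slopes).** *Let the $F_c$ have distortion $\nu$ and let $\hat w$ be $\Delta$-accurate, with $\nu,\Delta\le1/10$. The mean rule gives a surrogate for $p$ with slope $(1\pm\Delta)g$ and distortion $\nu$. The median rule gives one with slope $g$ and distortion $2(\nu+\Delta)$.*

Means are efficient but pass outliers upward. Medians remove outliers but lose a constant factor and add distortion. We therefore fix a period $m$. The surrogate $F_p$ uses the median rule at levels divisible by $m$ and the mean rule elsewhere. The read-out $F_p^*$ always applies the median rule to the $F_c$.

Let $\Psi(z)$ be the largest value of $P(|\varepsilon_x|>z)$ over all noise terms.

**Proposition 2 (Errors).** *Under Condition 1 there is $K=K(\kappa,\lambda)\ge\max(3,\lambda^{-1/2})$ with the following property. Suppose the noise terms are symmetric, all slopes have absolute value in $[1/2,2]$, and all distortions and weight errors are at most $1/10$. Let $m$ divide $j$, and suppose $P(|F_x(W_x)|>t)\le\pi_0$ for all $x$ at level $j$. For $\Lambda\ge1$ put*

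$$\pi=K^m\Big[\pi_0+\Psi\big(tK^{-m}\lambda^{-j/2}\big)\Big]+2e^{-\Lambda^2/2}.$$

*Then every $u$ at a level $\ell\in(j,j+m]$ has $P(|F_u^*(W_u)|>K\Lambda t)\le3\pi^2$. If $\ell<j+m$, then also $P(|F_u(W_u)|>K\Lambda t)\le\pi$.*

### 3.2 Learn a Level from Shocks

Assume Condition 2 with $\alpha<\infty$. Replace the data by differences of independent pairs of samples. This makes the noise symmetric and preserves Condition 2.

Fix $\gamma\in(0,1/5)$ and take $m=\lceil\gamma'h\rceil$, with $\gamma'>0$ small compared with $\gamma$. Set

$$z_\ell=e^{\gamma h}\max(1,\lambda^{-\ell/2}),\qquad q_\ell=z_\ell^{-\alpha},\qquad t_\ell=(Kh)^{\lceil\ell/m\rceil}\lambda^{\ell/2}z_\ell .$$

At level $\ell$, evaluate $S_u=F_u^*(X)$ on $\lceil q_\ell^{-1-\gamma}\rceil$ samples. Say that $u$ *fires* if $|S_u|>h^4t_\ell$. Say that $v$ is *quiet relative to $u$* if $|S_v|<c_0|S_u|$, for a small constant $c_0$. An event is *recurrent* if it occurs in more than $2h^2$ samples.

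- **Rule 1 (ancestors).** Declare $u$ an ancestor of $v$ unless "$u$ fires and $v$ is quiet relative to $u$" is recurrent. The connected components of this relation are the clusters.
- **Rule 2 (families).** Write $u\Rightarrow w$ if, for every $v$ outside the cluster of $u$, the event "$u$ and $v$ fire and $w$ is quiet relative to $u$" is not recurrent. Put $u,w$ in one family if $u\Rightarrow w$ and $w\Rightarrow u$.
- **Rule 3 (weights).** Choose $u,v$ in different clusters of a family. For each member $c$, take the median of $F_c(X)/F_u(X)$ over the samples in which $u$ and $v$ fire. Normalize to a unit vector $\hat w$.
- **Rule 4 (edges).** For each member $x$ of a family, select the samples in which $x$ fires and all its non-descendants in the family are quiet relative to it. Let entry $(c,x)$ of a matrix be the median of $S_c/S_x$ over these samples. The off-diagonal entries of the inverse that exceed a small constant in absolute value give the edges.

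Rules 1 and 4 are skipped at level $0$, where clusters are singletons.

**Example 1.** Suppose $\mathrm{Fam}(p)$ contains the cluster $u\to v$. Within this family, a very large $\varepsilon_v$ makes only $v$ fire. A very large $\varepsilon_u$ makes $u$ and $v$ fire, and a very large $\varepsilon_p$ makes every member fire. These three patterns reveal the triangle and its direction.

### 3.3 Learn a Level from Moments

Here every $F_u$ is built with the mean rule, so it is linear. At level $\ell$ put $\tilde V_u=g_us_uV_u/\lambda^{\ell/2}$, a bounded multiple of $V_u$. For $u\ne v$,

$$\tilde\sigma_{uv}:=\mathrm{Cov}(\tilde V_u,\tilde V_v)=\lambda^{-\ell}\,\mathrm{Cov}(F_u,F_v).$$

Each latent $u$ also has two *proxies* $F_c/(\hat w_c\lambda^{\ell/2})$, with $c$ taken from two different clusters of $\mathrm{Fam}(u)$. To estimate a joint cumulant of the $\tilde V$'s, including a variance, use a first proxy in the first slot and second proxies in all other slots. Moments are estimated by medians of means, with fresh samples for each rule.

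A *star* is a quadruple whose six estimated covariances exceed a small constant in absolute value, and whose three products have relative range below $\kappa/2$. The *score* of $u$ in a star containing $u,v,w$ is $\tilde\sigma_{uv}\tilde\sigma_{uw}/\tilde\sigma_{vw}$.

- **Rule 5 (families and weights).** Join $u$ and $v$ if some common star gives each a score within a small constant of its maximum. The components are the families. Let $\phi_u^2$ be the maximal score of $u$. Choose signs so that $\phi_u\phi_v$ has the sign of $\tilde\sigma_{uv}$ on joined pairs, and take $\hat w\propto\phi$.
- **Rule 6 (skeleton).** In each latent family, run the PC algorithm on the matrix $\mathrm{Cov}(\tilde V)-\phi\phi^\top$. Treat partial correlations below $\kappa/2$ in absolute value as zero.
- **Rule 7 (directions).** For each latent cluster, use $F_c/(\phi_c\lambda^{\ell/2})$, with $c$ from two other clusters, as proxies for the standardized head. Estimate the cumulants of the cluster's residuals given the head. Choose the DAG in the cluster's Markov equivalence class whose standardized regression residuals have the smallest maximal absolute mixed cumulant of orders $3,\dots,k$.

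## 4 Theoretical Results

We first show that depth smooths any noise density. For $x$ at level at least $2$, let $\Gamma_x=\sum a_c\eta_c$, summed over the variables one or two levels below $x$.

**Proposition 3 (Splitting).** *Assume Condition 1. For every $\zeta\in(0,1)$ there is $\delta>0$, independent of $h$ and $x$, with the following property. For any random variable $T$ with $|T|\le\delta$, the law of $\Gamma_x$ is a mixture that gives weight $1-\zeta$ to the law of $\Gamma'+a_xT$, for some $\Gamma'$ independent of $T$.*

**Proposition 4 (Gaussian component).** *Assume Condition 1 and fix $\gamma,A>0$. For large $h$ and any $u$ at level $h-1$, the law of $W_u$ is within total variation $e^{-Ah}$ of the law of $W'+e^{-\gamma h}Gd_u$, for some $W'$ and an independent standard Gaussian $G$.*

Let $P^y$ be the law of $X$ when the root is set to $y$.

**Theorem 1 (Universal threshold).** *Assume Condition 1, with any finite set of densities.*

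*(a) If $\lambda\le1$, then $\mathrm{TV}(P^y,P^{y'})\to0$ for all fixed $y,y'$.*

*(b) If $\lambda>1$, there is a constant $D$, independent of $h$, such that each model has a randomized estimator $\hat y$ with $P^y(|\hat y-y|\le D)\ge0.9$ for all $y$.*

If $\lambda<1$ and the measurement noise has finite Fisher information, (a) has a direct proof. Likewise, (b) follows from linear estimation when variances are finite. The content of the theorem is that neither assumption is needed.

**Theorem 2 (Lower bound).** *Let two models satisfy Condition 1 with $\lambda<1$ and have the same $\beta_c$'s. Suppose they differ only in the equations of two members $u,v$ of the root's family, neither of which is adjacent to a third member. Suppose that, for some $\theta>0$, the vector $(\eta_u,\eta_v)$ has a finite absolute moment of order $\theta$ in both models and the same moments of all integer orders below $\theta/2$. Then a test that identifies each model with probability at least $2/3$ needs $R^{\theta/2}e^{-o(h)}$ samples.*

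**Theorem 3 (Learning from shocks).** *Assume Conditions 1 and 2 with $\alpha<\infty$. For every $\gamma_0>0$, Algorithm 1 with Rules 1–4 and small enough $\gamma$ recovers $\mathcal G$ from $R^{\alpha/2}e^{\gamma_0h}$ samples, with probability $1-o(1)$ and in time polynomial in $n$.*

**Theorem 4 (Learning from moments).** *Assume Conditions 1 and 3 and finite fourth moments. Algorithm 1 with Rules 5 and 6 recovers the skeleton and unshielded colliders from $R^2h^{O(1)}$ samples. If Condition 4 holds and moments of order $2k$ are finite, adding Rule 7 recovers $\mathcal G$ from $R^kh^{O(1)}$ samples. Both statements hold with probability $1-o(1)$ and in time polynomial in $n$.*

These bounds match. Let $k(f)$ be the least order $j\ge3$ at which the density $f$ has a finite nonzero cumulant, with $k(f)=\infty$ if there is none.

**Theorem 5 (Exact exponents).** *Let the latent noise terms use a density $f$ and the measured ones a density $f_0$, satisfying Condition 2 with $\alpha\in(0,\infty]$. Fix $\lambda>0$, and let $\kappa$ be small enough in terms of $\lambda,f,f_0$. Consider all such models that satisfy Condition 1 and, if $\alpha>4$, Condition 3. The least sample sizes that give success probability $2/3$ throughout this class are*

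$$N_{\rm skeleton}=R^{\min(2,\ \alpha/2)}e^{o(h)},\qquad N_{\rm DAG}=R^{\min(k(f),\ \alpha/2)}e^{o(h)},$$

*where the second formula assumes that $f$ is not Gaussian.*

All proofs are in the appendix.

## 5 Examples

Table 1 evaluates Theorem 5 with Gaussian measurement noise.

| Latent noise | Skeleton | Directed graph |
|---|---|---|
| Uniform or Laplace | $R^2$ | $R^4$ |
| Centered exponential | $R^2$ | $R^3$ |
| Student $t_5$ | $R^2$ | $R^{5/2}$ |
| Student $t_3$ | $R^{3/2}$ | $R^{3/2}$ |
| Cauchy | $R^{1/2}$ | $R^{1/2}$ |

Table 1: Minimax sample sizes, up to factors $n^{o(1)}$.

For light tails, finding the skeleton from covariances and orienting it afterwards attains both optimal exponents. For $t_3$ noise the covariances exist, but when $\lambda<1$ shocks reveal the entire directed graph with far fewer than $R^2$ samples.

The density assumption cannot simply be dropped from Theorem 1(a). On a $d$-ary tree with coefficients $\beta$, let each noise term be zero with probability greater than $1/d$ and continuous otherwise. The zero-noise edges percolate. Under $P^y$, some measurement then equals $\beta^hy$ with probability bounded away from zero. This event has probability zero under $P^{y'}$ for $y'\neq y$, whatever the value of $\lambda$.

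## 6 Conclusion

In balanced layered hierarchies, the reconstruction threshold is the same for every noise density. Below it, under the conditions of Theorem 5, the noise affects the sample exponents only through its tail index and the order of its first nonzero higher cumulant. We have not determined the $n^{o(1)}$ factors. Unbalanced hierarchies, variables with several heads, and exact exponents for latent noise terms with different tail indices also remain open.

## Appendix: Proofs

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use that $\mathrm{TV}\le H$, and that $H^2$ is subadditive over products of probability measures and over sums of measures.

### A.1 Proof of Proposition 1

A shift by $yd_p$ moves the argument of $F_c$ by $yw_cd_c$, so it changes $F_c$ by $(1\pm\nu)g_cw_cy$. The numbers $\hat w_cg_cw_c$ have a common sign and sum to $(1\pm\Delta)g$. This proves the claim for the mean.

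Each $F_c/\hat w_c$ changes by $gy(1\pm\nu)/(1\pm\Delta)$. The change in a median lies between the smallest and largest changes in its arguments, which proves the second claim. Both rules preserve oddness. ∎

Since $\sum w_c^2=1$, the number $|g|$ lies between the smallest and largest $|g_c|$. Thus all absolute slopes stay in $[1/2,2]$ if $\Delta=o(1/h)$ at every level.

### A.2 Proof of Proposition 2

Let $c\in\mathrm{Fam}(u)$. Only mean rules are used at levels $j+1,\dots,\ell-1$. Hence $F_c=\sum_x\omega_xF_x$, over the level-$j$ variables equal to or below $c$, with $\sum\omega_x^2=1$. By (3),

$$F_c(W_u)=\sum_x\omega_xF_x(W_x)+\sum_x\omega_x(1\pm\nu)g_xs_xV_x',$$

where $V_x'=V_x-\beta_{ux}V_u$. Each $V'_x$ combines at most $m/\kappa$ noise terms, with coefficients at most $1/\kappa$.

There are at most $\kappa^{-m}$ indices $x$, and at most $2\kappa^{-m}$ noise terms appear in the second sum. Take $K$ large. Outside an event of probability $\pi-2e^{-\Lambda^2/2}$, all $|F_x(W_x)|\le t$ and all these noise terms are at most $tK^{-m}\lambda^{-j/2}$ in absolute value. The second sum is then at most $t$ in absolute value.

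The variables $F_x(W_x)\mathbf 1\{|F_x(W_x)|\le t\}$ are independent and symmetric. Hoeffding's inequality bounds their weighted sum by $\Lambda t$, except with probability $2e^{-\Lambda^2/2}$. Therefore $P(|F_c(W_u)|>2\Lambda t)\le\pi$. The same argument applies to $F_u(W_u)$ when $\ell<j+m$.

For members of three different clusters these failure events are independent. The median can exceed $2\Lambda t/\min_c|\hat w_c|\le K\Lambda t$ in absolute value only if two of them occur. ∎

### A.3 Proof of Proposition 3

We find a common minorant for small translates of the law, as in the splitting method of Nummelin [1978].

Let $e$ and $e'$ be the unscaled noise vectors one and two levels below $x$. After an invertible linear map, the vector of variables two levels below $x$ has the form

$$M(bV_x+e)+e',$$

where $M$ and $b$ are bounded in terms of $\kappa$. The vector $\Gamma_x$ is a linear image of $Me+e'$, under a map that sends $Mb$ to $a_x$. The densities $f_1,f_2$ of $e,e'$ range over a finite set. The density $Q$ of $Me+e'$ satisfies

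$$Q(z+tMb)=\int f_1(e+tb)\,f_2(z-Me)\,de .$$

Choose $\bar f_i\le f_i$, nonnegative, of mass at least $1-\zeta/4$, bounded by some $B$ and supported in the ball of radius $B$. Define $\bar Q$ from them in the same way. For $|t|\le\delta$,

$$Q(z+tMb)\ge\bar Q(z)-B\omega(\delta),\qquad \omega(\delta)=\sup_{|t|\le\delta}\|\bar f_1(\cdot+tb)-\bar f_1\|_1 .$$

Translation is continuous in $L^1$, so $\omega(\delta)\to0$ uniformly over bounded $b$. The function $\bar Q$ has mass at least $1-\zeta/2$ and is supported in a ball that does not depend on $\delta$. For small $\delta$, the function $Q_0=(\bar Q-B\omega(\delta))_+$ therefore has mass at least $1-\zeta$. Scale it down to mass exactly $1-\zeta$.

The displayed inequality gives $\mathbb E\,Q_0(z-TMb)\le Q(z)$ for all $z$. The left side is the required mixture component. ∎

The vectors $\Gamma_x$ at even levels are independent. We may thus mark these $x$ as *good* independently, each with probability $1-\zeta$, and write

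$$W_u=\sum_{x\text{ good, equal to or below }u}a_xT_x+W''. \tag{4}$$

Given the marks, the $T_x$ are independent copies of $T$ and are independent of $W''$.

### A.4 Proof of Proposition 4

Choose $r=\lceil\gamma_1h\rceil$, with $\gamma_1$ so small that $2r<h$ and $e^{-\gamma h}\kappa^{-2r}\le1/h$ for large $h$. Next choose $\zeta$ so that $n\zeta^r\le e^{-Ah}/2$.

Let $T$ be $N(0,h^{-2})$ conditioned on $[-\delta,\delta]$. Removing this conditioning from all the $T_x$ in (4) costs $O(ne^{-\delta^2h^2/2})\le e^{-Ah}/2$ in total variation.

Except with probability $n\zeta^r$, every measured variable below $u$ lies below a good variable at one of the levels $2,4,\dots,2r$. Let $\mathcal S$ consist of the highest such good variables. Their measurements partition those of $u$, so

$$a_u=\sum_{x\in\mathcal S}\beta_{ux}a_x,\qquad s_u^2=\sum_{x\in\mathcal S}\beta_{ux}^2s_x^2\ge\kappa^{4r}\sum_{x\in\mathcal S}\beta_{ux}^2 .$$

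The vector $z=(e^{-\gamma h}\beta_{ux}/s_u)_{x\in\mathcal S}$ has norm at most $1/h$. Given the marks, we can therefore write $(T_x)_{x\in\mathcal S}$ as $zG$ plus an independent Gaussian vector with covariance $h^{-2}I-zz^\top$. The term $zG$ contributes exactly $e^{-\gamma h}Gd_u$ to (4). ∎

### A.5 Proof of Theorem 1

**(a)** Use (4) at the root, with $T$ of density $\delta^{-1}\cos^2(\pi t/2\delta)$ on $[-\delta,\delta]$. Its square root is Lipschitz and compactly supported, so $H^2(T,T+z)=O(z^2)$.

Put $r=\lfloor h/2\rfloor$ and $r'=\lceil r/2\rceil$. The probability that some measured variable has fewer than $r'$ good variables above it is at most $n2^r\zeta^{r/2}$. This tends to zero for a small fixed $\zeta$.

Outside that event, let $\mathcal S$ be the set of good variables with fewer than $r'$ good variables strictly above them. Every measured variable lies below exactly $r'$ members of $\mathcal S$, so

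$$a_o=\frac1{r'}\sum_{x\in\mathcal S}\beta_{ox}a_x .$$

Changing $y$ to $y'$ thus has the same effect on $X$ as shifting each $T_x$, $x\in\mathcal S$, by $(y'-y)\beta_{ox}/r'$.

Over any level $j$ we have $\sum_x\beta_{ox}^2s_x^2=s_o^2$, and hence $\sum_x\beta_{ox}^2\le\kappa^{-4}\lambda^{h-j}\le\kappa^{-4}$. Given the marks, the squared Hellinger distance is therefore $O((y-y')^2r/r'^2)$, which tends to zero.

**(b)** Subtract from $X$ an independent draw from $P^0$, which symmetrizes the noise. Build the surrogates with the exact weights, so that $g=1$ and $\nu=0$.

Choose a constant $m\ge2$ with $Km\le\lambda^{m/2}$ and $2e^{-m^2/2}\le K^{-3m}$. Then choose $D_0$ with $\Psi(D_0K^{-m})\le K^{-4m}$. Apply Proposition 2 with $\Lambda=m$, $t=D_0\lambda^{j/2}$ and $\pi_0=K^{-4m}$. Its hypothesis holds at $j=0$, where $W_x=0$.

Since $\pi\le3K^{-3m}$, we have $3\pi^2\le\pi_0$, so the hypothesis passes from $j$ to $j+m$. Finally, $\hat y=F_o^*/s_o$ has error at most $KmD_0/\kappa$, except with probability $\pi_0\le0.1$. ∎

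### A.6 Proof of Theorem 2

**Lemma 1.** *Let $Y,Y'\in\mathbb R^2$ satisfy $\mathbb E\|Y\|^\theta,\mathbb E\|Y'\|^\theta\le\mu$ and have equal moments of all integer orders below $\theta/2$. If $G$ is an independent standard Gaussian vector, then $H^2(Y+G,Y'+G)=O(\mu)$.*

*Proof.* We may assume $\mu\le1/2$. Let $Q,Q'$ be the two laws restricted to the unit ball. Each discards mass at most $\mu$.

Compare their moment tensors of order $j$ in Frobenius norm. If $j<\theta/2$, they differ only through the discarded parts, and so by at most $2\mu$. If $j\ge\theta/2$, each has norm at most $\sqrt\mu$, because $\|y\|^j\le\|y\|^{\theta/2}$ on the ball.

Translate both measures by the same vector so that $Q$ has barycenter zero. The differences $E_j$ of their moment tensors then satisfy $\|E_j\|\le2^{j+1}\sqrt\mu$. Let $\varphi$ be the standard Gaussian density. Jensen's inequality gives $Q*\varphi\ge\varphi/(2e^2)$. Moreover,

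$$\int\frac{(Q*\varphi-Q'*\varphi)^2}{\varphi}=\iint e^{\langle y,y'\rangle}\,d(Q-Q')(y)\,d(Q-Q')(y')=\sum_{j\ge0}\frac{\|E_j\|^2}{j!}\le4e^4\mu .$$

Hence $H^2(Q*\varphi,Q'*\varphi)\le8e^6\mu$. The discarded parts add at most $2\mu$. ∎

In both models,

$$X=X^0+(a_u\eta_u+W_u)+(a_v\eta_v+W_v),$$

where $X^0$, $W_u$, $W_v$ and $(\eta_u,\eta_v)$ are independent. Only the law of the last pair differs between the models.

By Proposition 4, up to total variation $2e^{-Ah}$ in each model, $X$ is obtained from $e^{\gamma h}(s_u\eta_u,s_v\eta_v)+G$ by the same random map. Apply Lemma 1 with $\mu=O(e^{\theta\gamma h}R^{-\theta/2})$. A successful test from $N$ samples requires

$$\tfrac13\le4Ne^{-Ah}+O\big(\sqrt{N\mu}\big).$$

Take $A$ large and $\gamma$ arbitrarily small. ∎

### A.7 Proof of Theorem 3

We argue by induction on $\ell$. The hypothesis is that the lower levels have been recovered and that all distortions and weight errors so far are $O(h^{-3})$. Condition on the earlier samples, so that the surrogates are fixed functions. Write $q=q_\ell$.

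**Surrogate errors.** We claim that every $u$ at level $\ell$ satisfies

$$P(|F_u^*(W_u)|>t_\ell)\le q^{3/2},\qquad P(|F_u(W_u)|>t_\ell)\le q^{4/5}. \tag{5}$$

This is trivial at level $0$. Otherwise let $j$ be the largest multiple of $m$ less than $\ell$. Apply Proposition 2 with $t=t_j$, $\pi_0=q_j$ and $\Lambda=h$. Since $z_\ell\le K^mz_j$ and $e^{-O(h)}\le q\le e^{-\alpha\gamma h}$,

$$\pi\le K^{(1+2\alpha)m}q^{1-o(1)}\le q^{4/5}$$

when $\gamma'$ is small. Also $Kht_j\le t_\ell$ and $3q^{8/5}\le q^{3/2}$. This proves (5).

**Clean samples.** Let $U$ be a set of at most $1/\kappa$ variables at level $\ell$. It has $O(h)$ ancestors, whose total effects on $U$ are at most $1/\kappa$ in absolute value. Call the noise of an ancestor a *shock* if its absolute value exceeds $z_\ell$. A sample is *clean for $U$* if:

- it contains at most one shock;
- $|F_u^*(W_u)|\le t_\ell$ for all $u\in U$;
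- if it contains a shock, then $|F_u(W_u)|\le t_\ell$ for all $u\in U$.

The $W_u$ are independent of the ancestors' noise terms. By (5), a sample is unclean with probability $O(h^2q^{2-o(1)}+q^{3/2}+hq^{9/5-o(1)})\le q^{7/5}$.

In a clean sample, let $x$ be the ancestor with the largest absolute noise. By (3),

$$S_u=(1\pm\nu^*)g_u^*s_u\tau_{ux}\varepsilon_x+O(ht_\ell)\qquad(u\in U), \tag{6}$$

where $g_u^*$ and $\nu^*$ are the slope and distortion of $F_u^*$. If any member of $U$ fires, then $\varepsilon_x$ is a shock, and the corresponding formula holds for $F_u(X)$ too.

For siblings $u,v$ with a common ancestor $x$, Condition 1 gives $|\tau_{vx}/\tau_{ux}|\ge\kappa^2$. For small $c_0$, formula (6) therefore has the following consequences in a clean sample where $u$ fires.

- (i) The variable $x$ is an ancestor of $u$.
- (ii) Every non-descendant of $x$ in $U$ is quiet relative to $u$.
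- (iii) No descendant of $x$ in both $U$ and the family of $u$ is quiet relative to $u$.

A latent noise term exceeds any fixed polynomial in $h$ times $z_\ell$ with probability $q^{1+o(1)}$. So if $x$ is a latent member or the head of a family, then with probability $q^{1+o(1)}$ the sample is clean, the shock is at $x$, and all descendants of $x$ in both $U$ and that family fire. By a Chernoff bound, this event is recurrent except with probability $e^{-\Omega(h^2)}$.

The expected number of unclean samples is $o(1)$. Their number is therefore less than $h^2$, except with probability at most $1/(h^2)!$. Both conclusions survive a union bound over the $e^{O(h)}$ relevant choices of $U$ and $x$. Thus an event that is impossible in clean samples is not recurrent, and most occurrences of any recurrent event are clean.

**Rule 1.** If $u$ is an ancestor of $v$, they are siblings, and (i) and (iii) exclude the event in clean samples. Otherwise shocks at $u$ make it recurrent, by (ii).

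**Rule 2.** Suppose $u$ and $v$ lie in different clusters and both fire in a clean sample. Their common ancestor $x$ lies above level $\ell$, so it is an ancestor of the whole family of $u$. By (iii), $u\Rightarrow w$ for every sibling $w$.

If $u$ and $w$ have different heads, one of these heads is not an ancestor of the other. Say it is the head of $u$; then it is not an ancestor of $w$. Choose $v$ in another cluster of the family of $u$. Shocks at that head make the event recurrent, so $u\not\Rightarrow w$.

**Rule 3.** In the clean selected samples, $x$ is an ancestor of the head $p$, and $s_c\tau_{cx}=w_cs_p\tau_{px}$. Hence

$$\frac{F_c(X)}{F_u(X)}=\frac{g_cw_c}{g_uw_u}\big(1+O(\nu+h^{-3})\big),$$

where $\nu$ is the distortion of the $F_c$. The weights are $\Delta$-accurate with $\Delta=O(\nu+h^{-3})$.

By Proposition 1, $\nu$ changes only at levels divisible by $m$, where it becomes $O(\nu+h^{-3})$. There are at most $1/\gamma'$ such levels, so the induction hypothesis is preserved.

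**Rule 4.** Shocks at $x$ make the selecting event recurrent. By (iii), a shock at a proper ancestor of $x$ leaves some non-descendant of $x$ in the family not quiet. So in every clean selected sample the shock is at $x$.

By (6), the estimated matrix is $D\tau D^{-1}+o(1)$. Here $\tau$ is the family's matrix of total effects, and $D=\mathrm{diag}(g_c^*s_c)$ has bounded ratios. Its inverse is $D(I-B)D^{-1}+o(1)$, where $B$ holds the sibling edge coefficients. The nonzero entries are bounded away from zero, so thresholding finds exactly the edges.

The total number of samples is $O(hq_h^{-1-\gamma})=R^{\alpha/2}e^{O(\gamma h)}$, which is polynomial in $n$. So is the number of operations. ∎

### A.8 Proof of Theorem 4

Assume inductively that the lower levels are correct and that their weights are $O(h^{-3})$-accurate.

**Estimation.** Since $|\beta_c|\le1-\kappa$, the variances of all $V_u$ lie between positive constants. We have

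$$F_p(W_p)=\sum_c\hat w_c\big(F_c(W_c)+g_cs_c\eta_c\big),$$

so the error variance at level $\ell$ is $O(h\max(1,\lambda^\ell))$. All normalized surrogates and proxies therefore have variance $O(hR)$.

They are linear in the noise terms. By the Marcinkiewicz–Zygmund inequality, their standardized moments of order $2k$ are bounded; take $k=2$ for the first claim. A median of means estimates an expectation to accuracy $\xi$, with failure probability $e^{-t}$, from $O(t(1+\mathrm{Var}/\xi^2))$ samples [Lugosi and Mendelson, 2019]. Thus $R^kh^{O(1)}$ samples give all the required cumulants to accuracy $h^{-3}$, with probability $1-o(1)$.

Each proxy equals $1+O(h^{-3})$ times its target, plus an error. The errors of the distinct proxies in one cumulant are independent of each other and of the targets. No error occurs in every slot. Mixed cumulants of independent variables vanish, so the errors contribute nothing.

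**Rule 5.** By Condition 3(1), some variable $x$ d-separates any accepted star. It lies above level $\ell$, because the trek through heads between two variables of level $\ell$ has no interior vertex at or below that level. If $p$ is the head of $u$, the population score of $u$ is

$$\frac{\mathrm{Cov}(\tilde V_u,V_x)^2}{\mathrm{Var}(V_x)}=\frac{\mathrm{Cov}(\tilde V_u,V_p)^2}{\mathrm{Var}(V_p)}\,\mathrm{Corr}(V_p,V_x)^2 .$$

For $x\ne p$, the last factor is bounded away from one. Indeed, one of the two variables contains its own noise term and the other does not contain that term.

Any two members of different clusters of $\mathrm{Fam}(p)$ lie in a star centered at $p$. For the third variable, take a member of a third cluster. If $p$ is the root, take the fourth from a fourth cluster. Otherwise take it from the family of a sibling of $p$ outside the cluster of $p$. All six covariances are bounded away from zero.

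A score of $u$ is therefore nearly maximal exactly when the center is its head. This gives the families. Up to a common sign, it also gives $\phi_c=\mathrm{Cov}(\tilde V_c,V_p)/\mathrm{sd}(V_p)+O(h^{-3})$. The main term is proportional to $g_cw_c$, so the new weights are $O(h^{-3})$-accurate.

**Rule 6.** The matrix estimates the covariance of the rescaled residuals $\eta_c$, which follow a linear model on the family's graph. By Condition 3(2), all partial correlation tests are correct. The PC algorithm then returns the skeleton and unshielded colliders [Spirtes *et al.*, 2000].

**Rule 7.** The true DAG has independent residuals $e$, so its mixed cumulants vanish. Let a different Markov equivalent DAG have standardized residuals $e'=Oe$. The matrix $O$ is orthogonal. Suppose all mixed cumulants of $e'$ of orders $3,\dots,k$ are at most $\xi$ in absolute value.

For two distinct Markov equivalent DAGs, some covered edge of the first is reversed in the second [Chickering, 1995]. By Condition 4, one endpoint $z$ of this edge has $\mathrm{cum}_j(e_z)\ne0$ for some $3\le j\le k$. This value is bounded away from zero because $\mathcal F$ is finite. For $w\ne w'$,

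$$\mathrm{cum}(e'_w,e'_{w'},e_z,\dots,e_z)=O_{wz}O_{w'z}\,\mathrm{cum}_j(e_z).$$

Expanding $e_z$ in the basis $e'$ shows that the left side is at most a constant times $\xi$. Hence $e_z$ is within a constant times $\xi$ of some $\pm e'_w$ in $L^2$. The covariance of $\eta$ is well conditioned, so their coefficient vectors in $\eta$ are equally close.

If $\xi$ is small, the coefficient of $\eta_w$ forces $w\in\{z\}\cup Pa(z)$. But $e_z$ is uncorrelated with the parents of $z$, while $\mathrm{Cov}(e'_w,\eta_w)$ is bounded away from zero. So $w=z$.

The other endpoint is a parent of $z$ in exactly one of the two DAGs. Its coefficient is zero in one residual and, by Condition 3(2), bounded away from zero in the other. Thus $\xi$ cannot be below a positive constant, and Rule 7 selects the true DAG. All searches are over quadruples or over sets of bounded size, so the running time is polynomial. ∎

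### A.9 Proof of Theorem 5

**Upper bounds.** Write $k=k(f)$. For the skeleton, use Theorem 3 if $\alpha\le4$ and Theorem 4 otherwise. For the directed graph, use Theorem 3 if $\alpha\le2k$ and Theorem 4 otherwise. If $\alpha=\infty$ and $f$ is not Gaussian, then $k<\infty$, because a Gaussian law is determined by its moments.

**Lower bounds.** These are trivial when $\lambda\ge1$, so let $\lambda<1$. Take the complete $5$-ary tree with all $\beta_c=\beta=\sqrt{\lambda/5}$ and unscaled noise terms. Choose two children $u,v$ of the root, and let $e_1,e_2$ be independent with density $f$. Keeping $\beta_u=\beta_v=\beta$, consider three models:

$$(\eta_u,\eta_v)=(e_1,e_2),\qquad \big(e_1,\tfrac12e_1+\tfrac{\sqrt3}2e_2\big),\qquad \big(\tfrac12e_1+\tfrac{\sqrt3}2e_2,\ e_1\big).$$

They have no sibling edge, the edge $u\to v$, and the edge $v\to u$, respectively. All satisfy Condition 1 for small $\kappa$.

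When $\alpha>4$ they also satisfy Condition 3. Part (2) is immediate. For part (1), let $\rho$ denote correlation and put $r_x(a,b)=\rho_{ab}/(\rho_{ax}\rho_{xb})$. Inside the triangle, this ratio equals $1+1/(2\beta^2)$ or $(1+\beta^2)/(\tfrac12+\beta^2)$, and both exceed one.

Correlations of distinct variables are positive, bounded away from one, and multiply across cut vertices. Hence $r_x(a,b)=1$ when $x$ separates $a$ from $b$, and $r_x(a,b)\ge1+c_1$ otherwise, for a constant $c_1>0$. Any four variables of one level can be paired so that some $x$ separates $\{a,b\}$ from $\{c,d\}$. Then

$$\frac{\sigma_{ab}\sigma_{cd}}{\sigma_{ac}\sigma_{bd}}=r_x(a,b)\,r_x(c,d),$$

which is at least $1+c_1$ unless $x$ separates all four. This verifies Condition 3.

The first two models have different skeletons, and equal means whenever means exist. Theorem 2 applies to them for every $\theta<\alpha$ with $\theta\le4$.

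The last two models have different directed graphs. Whenever they exist, their means and covariances agree, and their cumulants of orders $3\le j<k$ vanish. Theorem 2 applies to them for every $\theta<\alpha$ with $\theta\le2k$. Taking the supremum over $\theta$ gives both lower bounds. ∎
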